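# A short proof of persistence of the plug-in rule for high dimensional binary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider classification into two classes on the basis of $d$ independent Bernoulli variables, where $d$ and the parameters change with the sample size $n$. The main theorem of Park and Ghosh (2007) states that the error of the plug-in rule tends to zero if the signal to noise ratio of the Bayes score diverges and its variance is at least of order $d/n$. We give a short, self-contained proof under the same assumptions. One inverse moment of the binomial distribution controls both the bias and the variance of the estimated score. No Taylor expansion of the estimates, concentration inequality or multiscale partition is needed. The proof also gives a rate and applies to arbitrary growth of $d$. As a complement, we show that assumptions on one class suffice for persistence of the error averaged over both classes.

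*Keywords:* Persistence; Plug-in rule; Multivariate binary data; Triangular array; Inverse binomial moment

## 1. Introduction

When the number of variables grows with the sample size, accurate estimation of each parameter does not ensure good classification, because many small errors accumulate in the score. A natural requirement is then persistence in the sense of Greenshtein and Ritov (2004): the risk of the estimated rule should approach that of the best rule along a triangular array of models. For normal populations, rules that treat the variables as independent are studied in high dimension by Bickel and Levina (2004) and Fan and Fan (2008).

For binary variables, the basic result is Theorem 3.1 of Park and Ghosh (2007), hereafter PG. Its proof finds asymptotic expansions for the mean and variance of the plug-in score and then applies Chebyshev's inequality. The expansions rest on eight lemmas (3.1–3.4 and A.1–A.4 in PG). These use Bernstein's inequality, Taylor approximations on an event of high probability, and several partitions of the variables by the orders of magnitude of their parameters.

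We know of no other proof of this theorem. Park (2009), whose proofs we have not seen, studies convergence rates of the rule over structured parameter spaces. Berend and Kontorovich (2013, Theorem 9) bound the error of a plug-in rule in the symmetric case $p_{2i}=1-p_{1i}$. Their bound requires every weight to be estimated to within the average signal per variable, which PG do not assume.

This paper has two aims:

(1) to prove Theorem 3.1 of PG from one elementary lemma on the binomial distribution;

(2) to show that its assumptions, which concern one class only, imply persistence for the two classes together.

From PG we keep the final use of Chebyshev's inequality and the quantity called $D$ below. The simplification is to bound the mean squared difference between the estimated and true scores, instead of expanding moments. Both the bias and the variance of this difference reduce to $D$, which is bounded by a pointwise inequality.

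The individual tools are classical, and we derive them where they are used. For inverse binomial moments see Chao and Strawderman (1972). We differentiate the bias as a Bernstein polynomial; the connection between plug-in bias and these polynomials appears in Paninski (2003) and Jiao et al. (2017). Comparisons of the second moment of a log likelihood ratio with the Kullback–Leibler divergence or the Hellinger distance are also standard; see Ghosal et al. (2000) and Kaji (2026).

Section 2 fixes the notation, and Section 3 contains the whole proof of the main theorem. Section 4 and the Appendix concern aim (2) and are not needed for aim (1). We do not treat the separate results of PG on non-persistence and variable selection.

## 2. Binary data and notation

In class $j=1,2$, the coordinates of an observation are independent Bernoulli$(p_{ji})$ variables, $1\le i\le d$. Both $d$ and $p_{ji}$ may depend on $n$. We have $n$ training observations from each class and a new observation $X=(X_1,\dots,X_d)$, all independent.

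Let $f_{ji}(x)=p_{ji}^x(1-p_{ji})^{1-x}$, and put
$$u_i=f_{1i}(X_i),\qquad v_i=f_{2i}(X_i),\qquad \ell_i=\log(u_i/v_i).$$
Let $\hat u_i$ and $\hat v_i$ be the proportions of training observations, in classes 1 and 2 respectively, whose $i$th coordinate equals $X_i$. The Bayes score and the plug-in score are
$$\delta=\delta_d(X)=\sum_{i=1}^d\ell_i,\qquad \hat\delta=\hat\delta_d(X)=\sum_{i=1}^d\log\frac{\hat u_i+n^{-2}}{\hat v_i+n^{-2}}.\tag{1}$$
Setting $X_i=0$ and $X_i=1$ in each term shows that $\hat\delta$ is exactly the linear score defined by Eq. (1) of PG.

Each rule chooses class 1 if its score is positive and class 2 otherwise. Write $P_j$ and $E_j$ for probability and expectation, over the training data and $X$, when $X$ comes from class $j$. With equal prior probabilities, the errors of the two rules are
$$L_d^*=\tfrac12\{P_1(\delta\le0)+P_2(\delta>0)\},\qquad L_{n,d}=\tfrac12\{P_1(\hat\delta\le0)+P_2(\hat\delta>0)\}.$$

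**Definition 2.1** (*Persistence*). The plug-in rule is persistent if $L_{n,d}-L_d^*\to0$.

As in PG, probabilities and moments without a subscript refer to class 1. The mean, variance and signal to noise ratio of the Bayes score are
$$K=E\delta,\qquad V=\operatorname{var}(\delta),\qquad r_d=K/\sqrt V.$$
Summing over the two values of $X_i$ gives
$$E(1/u_i)=2,\qquad Ee^{-\ell_i}=1.\tag{2}$$

## 3. Persistence of the plug-in rule

The standing assumption of PG is the following.

**Condition A.** (1) $d/n^\nu\to c$, where $\nu>0$ and $0<c<\infty$.

(2) $n^{-\beta}<p_{ji}<1-n^{-\beta}$ for all $i,j$, where $0<\beta<1$.

Put $m=n^{-\beta}$ and $\varepsilon=(nm)^{-1/2}$. Throughout, $n\ge2$ is so large that
$$(n-1)m\ge3\log n.\tag{3}$$
In particular $\varepsilon\le1$. Since $m\le u_i,v_i<1$, we also have $|\ell_i|\le\log n$.

### 3.1. The logarithm of a binomial proportion

**Lemma 3.1.** *For $B\sim\mathrm{Bin}(n,p)$, let $Z_p=\log\{(B/n+n^{-2})/p\}$. If (3) holds, then for $p,q\in[m,1)$,*
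$$EZ_p^2\le\frac5{np},\qquad |EZ_p-EZ_q|\le\frac4n\left|\frac1p-\frac1q\right|.$$

**Proof.** Put $\lambda=np$ and $a=1/n$, so that $Z_p=\log\{(B+a)/\lambda\}$. Let $B'\le B$ count the successes in the first $n-1$ trials. The identity $\frac1{k+1}\binom{n-1}k=\frac1n\binom n{k+1}$, applied once and twice, gives
$$E\frac1{B'+1}\le\frac1\lambda,\qquad E\frac1{(B'+1)(B'+2)}\le\frac1{\lambda^2}.$$
For $k\ge1$ we have $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$, and $P(B'=0)\le e^{-(n-1)m}\le n^{-3}$ by (3). Therefore
$$E\frac1{B'+a}\le\frac1\lambda+\frac3{\lambda^2}+n\cdot n^{-3}\le\frac1\lambda+\frac4{\lambda^2}.\tag{4}$$

The first assertion follows from (4) and $z^2\le e^z+e^{-z}-2$:
$$EZ_p^2\le\frac{\lambda+a}\lambda+\lambda E\frac1{B'+a}-2\le\frac5\lambda.$$

For the second, differentiation of the binomial probabilities gives $\frac d{dp}Eg(B)=nE\{g(B'+1)-g(B')\}$ for any fixed function $g$. Hence
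$$\frac d{dp}EZ_p=n\left\{E\log\Big(1+\frac1{B'+a}\Big)-\frac1\lambda\right\}.$$
Now use $\frac1{y+1}\le\log(1+\frac1y)\le\frac1y$. The expectation on the right is at most $\frac1\lambda+\frac4{\lambda^2}$ by (4), and at least $\frac1{\lambda+2}\ge\frac1\lambda-\frac2{\lambda^2}$ by Jensen's inequality. Thus $|\frac d{dp}EZ_p|\le4/(np^2)$, and integration between $p$ and $q$ completes the proof. □

### 3.2. The main theorem

The last assertion below is Theorem 3.1 of PG.

**Theorem 3.1.** *Under Condition A, suppose that $V\ge Ln^{\nu-1}$ for a constant $L>0$. Then*
$$P(\hat\delta_d(X)\le0)=O\big(r_d^{-2}+n^{-(1-\beta)/2}\big).$$
*In particular, if $r_d\to\infty$, then $P(\hat\delta_d(X)<0)\to0$.*

**Proof.** Put
$$R=\hat\delta-\delta,\qquad D=\frac1n\sum_{i=1}^dE\left|\frac1{u_i}-\frac1{v_i}\right|,\qquad S=\sum_{i=1}^dE\ell_i^2.$$
We bound $R$ in terms of $D$, then $D$ in terms of $S$, and $S$ in terms of $K$ and $V$.

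*Step 1.* By (1), $R$ is a sum of independent terms $R_i$. Given $X_i$, the term $R_i$ is a difference of variables distributed as $Z_{u_i}$ and $Z_{v_i}$. Lemma 3.1 gives $|ER|\le4D$ and, together with (2),
$$\operatorname{var}(R)\le\sum_iER_i^2\le\frac{10}n\sum_iE\Big(\frac1{u_i}+\frac1{v_i}\Big)\le10\Big(\frac{4d}n+D\Big).$$
Hence
$$ER^2\le40d/n+10D+16D^2.\tag{5}$$

*Step 2.* If $|\ell_i|\le\varepsilon$, then $|1/u_i-1/v_i|=|e^{\ell_i}-1|/u_i\le2\varepsilon/u_i$. Otherwise, the mean value theorem for $e^{-s}$ on $[\log m,0]$ gives
$$|1/u_i-1/v_i|\le|\ell_i|/m\le\ell_i^2/(\varepsilon m)=n\varepsilon\ell_i^2.$$
Adding the two bounds and using (2), we obtain
$$D\le\varepsilon(4d/n+S).\tag{6}$$

*Step 3.* For all real $t$,
$$t^2\le(2+|t|)(e^{-t}-1+t).$$
For $t\le0$ this follows from the exponential series. For $t\ge0$ the right side minus the left vanishes at $0$ and has derivative $1-(1+t)e^{-t}\ge0$. Taking $t=\ell_i$ and using (2) gives $E\ell_i^2\le(2+\log n)E\ell_i$, so in particular $E\ell_i\ge0$. Since $S=V+\sum_i(E\ell_i)^2$, it follows that
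$$V\le S\le V+K^2,\qquad S\le(2+\log n)K.\tag{7}$$

*Conclusion.* By assumption $d/n=O(V)$, so (6) and $V\le S$ give $D=O(\varepsilon S)$. In (5), apply the first upper bound of (7) to $D$ and the second to $D^2$:
$$ER^2\le40d/n+O(\varepsilon+\varepsilon^2\log^2n)(V+K^2).\tag{8}$$
Also $K>0$, by (7) and $V>0$. Chebyshev's inequality now yields
$$P(\hat\delta\le0)\le\frac{E(\hat\delta-K)^2}{K^2}\le\frac{2V+2ER^2}{K^2}=O\big(r_d^{-2}+\varepsilon+\varepsilon^2\log^2n\big).\tag{9}$$
Since $\varepsilon=n^{-(1-\beta)/2}$, the theorem follows. □

**Remark.** The proof of (9) uses only $m\le p_{ji}\le1-m$, (3) and $d/n=O(V)$. Thus $r_d\to\infty$ and $d/n=O(V)$ imply $P(\hat\delta\le0)\to0$ for any growth of $d$, and for any lower bound $m$ with $nm/\log^2n\to\infty$.

The assumption on $V$ was used for the bias as well as the variance: it gives $D=O(\varepsilon K\log n)=o(K)$. Lemma 3.4 of PG asserts $D=o(K)$ under Condition A alone, but some further assumption is needed.

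**Example 1.** Direct calculation gives $D=\frac1n\sum_i\frac{|p_{1i}-p_{2i}|}{p_{2i}(1-p_{2i})}$, which is the expression in that lemma. Take $p_{1i}=\frac12+n^{-2}$ and $p_{2i}=\frac12$ for all $i$. Then $D=4d/n^3$ and $K\sim2d/n^4$, so $D/K\to\infty$. This array does not satisfy the variance assumption of Theorem 3.1.

## 4. Persistence under assumptions on one class

If the assumptions of Theorem 3.1, including $r_d\to\infty$, also hold with the classes exchanged, then $0\le L_d^*\le L_{n,d}\to0$ and the rule is persistent. This is the symmetry that PG invoke in restricting attention to class 1. However, the assumptions for one class do not imply those for the other.

**Example 2.** Let $d=[\sqrt n]$ and $p_{11}=n^{-1/2}$, and let all other parameters equal $\frac12$. Condition A holds for large $n$ with $\nu=\frac12$ and $\beta=\frac34$. Moreover $K\to\log2$ and $V\sim\frac14n^{-1/2}\log^2n$, so Theorem 3.1 applies with $r_d\to\infty$. Yet the Bayes rule chooses class 1 whenever $X_1=0$, and its error in class 2 is $\frac12$.

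Persistence holds even in such cases. To show this, we measure the separation of the classes by the Bhattacharyya distance, which is symmetric:
$$A=-\sum_{i=1}^d\log\rho_i,\qquad \rho_i=\sum_{x=0}^1\sqrt{f_{1i}(x)f_{2i}(x)}.$$
It satisfies $E_1e^{-\delta/2}=E_2e^{\delta/2}=e^{-A}$.

**Lemma 4.1.** *Under Condition A, if $V\ge Ln^{\nu-1}$ for a constant $L>0$, then $d/n=O(A\log^2n)$ and*
$$E_jR^2\le40d/n+o(A+A^2),\qquad j=1,2.$$

The proof is in the Appendix.

**Theorem 4.1.** *Under Condition A, if $V\ge Ln^{\nu-1}$ for a constant $L>0$ and $r_d\to\infty$, then $L_{n,d}-L_d^*\to0$.*

**Proof.** Passing to subsequences, we may assume that $A\to\infty$ or that $A$ is bounded.

(1) Suppose $A\to\infty$. Then $d/n=o(A^2)$. This is clear for $\nu\le1$, and for $\nu>1$ Lemma 4.1 gives $(d/n)/A^2=O((n/d)\log^4n)\to0$. Hence $E_2R^2=o(A^2)$, and Markov's inequality gives
$$P_2(\hat\delta>0)\le P_2(\delta\ge-A)+P_2(|R|\ge A)\le e^{-A/2}+o(1)\to0.$$
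With Theorem 3.1, this shows that $0\le L_d^*\le L_{n,d}\to0$.

(2) Suppose $A$ is bounded. Since $E_1e^{-\delta}=1$, the Cauchy–Schwarz and Chebyshev inequalities give
$$e^{-A}=E_1e^{-\delta/2}\le e^{-K/4}+P_1(\delta\le K/2)^{1/2}\le e^{-K/4}+2/r_d.$$
So $K$ is bounded, $V=K^2/r_d^2\to0$, and $d/n=O(V)\to0$. By Lemma 4.1, $E_jR^2\to0$ for $j=1,2$.

Let $f_j=\prod_if_{ji}$. Given the training data, the excess error is half the sum of $|f_1(x)-f_2(x)|$ over the points $x$ at which the two rules disagree. At such a point $|\delta|\le|R|$, so
$$|f_1-f_2|=\max(f_1,f_2)(1-e^{-|\delta|})\le(f_1+f_2)|R|.$$
Therefore $0\le L_{n,d}-L_d^*\le\frac12(E_1|R|+E_2|R|)\to0$. □

## Appendix A. Proof of Lemma 4.1

From $e^s\ge1+s$ we get $|t|\le(2+|t|)\,|1-e^{-t/2}|$ for all real $t$. Also
$$E_1(1-e^{-\ell_i/2})^2=E_2(1-e^{\ell_i/2})^2=2(1-\rho_i)\le-2\log\rho_i.$$
Taking $t=\pm\ell_i$ and using $|\ell_i|\le\log n$, we find
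$$\sum_iE_j\ell_i^2\le2(2+\log n)^2A,\qquad j=1,2.$$
For $j=1$ this gives $d/n=O(V)=O(A\log^2n)$.

The proofs of (5) and (6) use no assumption on $V$, so these inequalities remain valid with the classes exchanged. Under either class, (6) therefore gives $D=O(\varepsilon A\log^2n)=o(A)$. Substitution in (5) proves the lemma. □
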